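# A SHORT PROOF OF THE RATE AND EFFICIENCY THEOREMS FOR DECONVOLUTION BASED SCORE TESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that the predictor $X$ of a regular generalized linear model is seen only through $W=X+Z$, where $Z$ is an independent error with known density and finite variance. Stefanski and Carroll (1991) obtained a pointwise rate for a deconvolution estimator of $m(w)=E(X|W=w)$, and showed that a score test of no association built on it is asymptotically efficient. We derive both theorems from one kernel error bound, one identity and one conditional moment inequality. As in the original, the density of $X$ has two bounded continuous derivatives, and the characteristic function of $Z$ has no zeros and a polynomially bounded logarithmic derivative. Several other assumptions prove unnecessary. In particular, for the test with its original tuning constants, $E(X^2)<\infty$ replaces two integrability conditions involving the response. The rate is proved for bandwidths $\lambda\to0$ with $n\lambda$ bounded away from zero. An example shows that this last restriction, which the original statement omits, cannot be dropped.

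Key Words and Phrases: Conditioning, Deconvolution, Empirical Bayes, Local alternatives, Measurement error, Score tests.

## 1. INTRODUCTION

Let $(X_i,Y_i,Z_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y,Z)$, with $Z$ independent of $(X,Y)$. The data are $Y_i$ and $W_i=X_i+Z_i$. The density $f_X$ of $X$ is unknown, and the conditional density of $Y$ at $X=x$ is

$$\exp\big[\{y\zeta-b(\zeta)\}/\tau+d(y,\tau)\big],\qquad \zeta=g(\alpha+\beta x). \tag{1.1}$$

The model is taken to be regular at $\alpha$: the derivative $g'(\alpha)$ exists, $g(\alpha)$ is interior to the natural parameter space, and $b''(g(\alpha))>0$. The error has a known density $f_Z$, a finite second moment, and a characteristic function $\phi_Z$ without real zeros. Put $h_Z'=\phi_Z'/\phi_Z$.

To test $\beta=0$ with weights $u=(u_1,\ldots,u_n)$, one forms

$$C(u)=n^{-1/2}\sum_{i=1}^n u_i(Y_i-\bar Y),\qquad T(u)=C(u)/(S_uS_Y), \tag{1.2}$$

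where $S$ denotes a sample standard deviation with divisor $n$. The efficient score statistic is $T_E=T(\mathbf m)$, where $\mathbf m$ has entries $m(W_i)$ and $m(w)=E(X|W=w)$ (Tosteson and Tsiatis, 1988). Stefanski and Carroll (1991), hereafter SC, estimate $m$ by deconvolution. Their first theorem bounds the pointwise error. Their second says that the test with estimated weights is asymptotically efficient, meaning equivalent to $T_E$ under local alternatives. Our comparisons are with the May 1989 report version of SC; we know of no later proof by other authors.

We prove both theorems, simplifying the argument in three ways.

First, we condition on the unobserved $X_i$ as well as on the $W_i$. SC condition on the $W_i$ alone. They must then control $E(Y|W)$ and $Var(Y|W)$, which change with $n$ and involve the tails of $X$. Given the $X_i$, all the linear predictors are close to $\alpha$ with high probability, and a single inequality handles all weights that depend only on the $W_i$. This eliminates the induced regression of $Y$ on $W$, the variance-weighted error bound for the estimator, and the two assumptions that support them.

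Second, we express the estimation error through $E(Z|W=w)$. Its random parts are then convolutions, and Plancherel's identity bounds their variances uniformly in $w$. This replaces the covariance kernel and double Fourier integrals of SC.

Third, one exact identity serves for both the estimator and its regularized version. It replaces the five-term bound in their Lemma A.3.

The tools are not new. The Fourier formula for $m(w)-w$ is equation (2.2) of SC; see also Raphan and Simoncelli (2011) and Torres (2026). Pensky (1997) gives rates for the corresponding empirical Bayes problem. Our variance bound is of the type given for linear functionals of $f_X$, with a sharp frequency cutoff, by Butucea and Comte (2009, Proposition 2.1) and Pensky (2017, equation (2.9) of the preprint). Centering a ratio at its target is customary in kernel regression. Conditioning on covariates to remove a plug-in error is used, for example, by Forrester, Hooper, Peng and Schick (2003) and Shah and Peters (2020). Our contribution is the shorter argument and its weaker hypotheses. No result from these papers is assumed in the proofs.

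## 2. CONDITIONAL EXPECTATIONS

Let $K$ be an even continuous probability density with finite variance whose characteristic function $G$ vanishes outside $[-1,1]$. The deconvoluting kernel estimator with bandwidth $\lambda$ (Stefanski and Carroll, 1990) is

$$\hat f_X(x)=n^{-1}\sum_{j=1}^n k(x-W_j),\qquad k(x)=\frac1{2\pi}\int e^{-itx}\,\frac{G(\lambda t)}{\phi_Z(t)}\,dt. \tag{2.1}$$

The function $k$ is real and bounded. For bounded $f$ and $p=0,1$, set $M_p(w,f)=\int x^pf_Z(w-x)f(x)\,dx$. Then $M_0(w,f_X)$ is the density $f_W(w)$ of $W$. Where it is positive, the regression and its estimator are

$$m(w)=\frac{M_1(w,f_X)}{M_0(w,f_X)},\qquad \hat m(w)=\frac{M_1(w,\hat f_X)}{M_0(w,\hat f_X)}. \tag{2.2}$$

The law of $\hat m$ does not depend on the parameters in (1.1). All proofs are in the appendix.

**THEOREM 1.** Suppose that: i) $f_X$ and its first two derivatives are bounded and continuous; ii) $h_Z'(t)=O(|t|^\gamma)$ as $|t|\to\infty$, where $\gamma\ge0$; and iii) $\lambda\to0$ and $\liminf n\lambda>0$ as $n\to\infty$. Then, at every $w$ with $f_W(w)>0$,

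$$\{\hat m(w)-m(w)\}^2=O_P(\delta_n^2),\qquad\text{where}\quad \delta_n^2=\lambda^4+(n\lambda^{1+2\gamma})^{-1}.$$

SC assume in addition that $f_Z$ is symmetric, that $\phi_Z$ is integrable and that $G$ has four continuous derivatives, and they have $o(|t|^\gamma)$ in ii). They state no lower bound on $n\lambda$. Condition iii) is automatic when $\delta_n\to0$. The example at the end of the appendix meets all their hypotheses and violates the conclusion whenever $n\lambda\to0$. Thus the lower bound is a necessary correction to the statement.

For the test, let $\hat f_{X,i}$ be (2.1) computed from the $n-1$ observations other than $W_i$. Given $\eta_n>0$, the statistic of SC is $T=T(\hat{\mathbf m})$, where

$$\hat{\mathbf m}_i=\frac{M_1(W_i,\hat f_{X,i})}{M_0(W_i,\hat f_{X,i})+\eta_n}. \tag{2.3}$$

Fix any real $\beta$, and write $P_n$ for the law of the sample when the slope in (1.1) is $n^{-1/2}\beta$.

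**THEOREM 2.** Suppose that i) and ii) of Theorem 1 hold, that $E(X^2)<\infty$, and that $\eta_n\to0$ and $\delta_n/\eta_n\to0$. Then

$$C(\hat{\mathbf m})-C(\mathbf m),\qquad S_{\hat{\mathbf m}}-S_{\mathbf m}\qquad\text{and}\qquad T-T_E$$

tend to zero in $P_n$-probability. Hence $T$ is asymptotically efficient.

This contains Theorem 2 of SC. The conditions on $\eta_n$ are theirs, and their moment condition implies $E(X^2)<\infty$. Regularity at $\alpha$ is implicit in their formulation, which involves $g'(\alpha)$ and $b''(g(\alpha))$ and divides by $S_Y$. We use neither their integrability condition on $Var(Y|W)$ nor their mean square differentiability condition on $E(Y|X)$.

## 3. APPLICATIONS

Under i) and ii), the bandwidth $\lambda=n^{-1/(5+2\gamma)}$ gives squared error $O_P(n^{-4/(5+2\gamma)})$. If also $E(X^2)<\infty$, the test is efficient whenever $\eta_n\to0$ and $n^{2/(5+2\gamma)}\eta_n\to\infty$.

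For standard Laplace errors $h_Z'(t)=-2t/(1+t^2)$, so $\gamma=0$ and the rate is $n^{-4/5}$. For centered normal errors $h_Z'(t)=-\sigma_Z^2t$, so $\gamma=1$ and the rate is $n^{-4/7}$. These are the rates reported by SC, and the second needs $O$ rather than $o$ in ii). Exponential errors, which are asymmetric and have a nonintegrable characteristic function, are now covered with $\gamma=0$.

The data analysis in SC uses the kernel $3\{\sin(t)/t\}^4/(2\pi)$. Its fourth moment is infinite, so its characteristic function does not have four derivatives. After a change of scale it satisfies the conditions of Section 2.

Finally, consider Poisson regression with the log link, where $X$ has a Student distribution on three degrees of freedom. Under every nonzero slope $E(Y)=\infty$, and both of the conditions of SC on the response fail. Theorem 2 still applies.

## 4. CONCLUSION

The problem separates into two parts. The estimation part concerns only the $W_i$ and needs only the bias and variance of a kernel average. The testing part does not involve deconvolution. It shows that in a regular model with $E(X^2)<\infty$, any weights computed from the $W_i$ give an efficient test, provided that their average squared distance from the $m(W_i)$ tends to zero in probability.

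## APPENDIX

Write $*$ for convolution and $c$ for constants that do not depend on $n$, $\lambda$ or $w$. For $p=0,1$ put

$$a_p(z)=z^pf_Z(z),\qquad e_p=a_p*(\hat f_X-f_X),\qquad \hat f_W=M_0(\cdot,\hat f_X)=f_W+e_0,$$

and let $r(w)=w-m(w)=E(Z|W=w)$. The substitution $z=w-x$ gives

$$M_1(w,f)-m(w)M_0(w,f)=r(w)(a_0*f)(w)-(a_1*f)(w).$$

This is linear in $f$ and vanishes at $f=f_X$, so at $f=\hat f_X$ it equals $r(w)e_0(w)-e_1(w)$. Therefore, whenever $f_W(w)>0$ and $\hat f_W(w)+\eta\ne0$,

$$\frac{M_1(w,\hat f_X)}{\hat f_W(w)+\eta}-m(w)=\frac{r(w)e_0(w)-e_1(w)-\eta\, m(w)}{\hat f_W(w)+\eta}. \tag{A.1}$$

**Lemma A.1.** We have $\hat f_W(w)=(n\lambda)^{-1}\sum_jK\{(w-W_j)/\lambda\}\ge0$. Under i) and ii) of Theorem 1, for $\lambda\le1$ and $p=0,1$,

$$\sup_wE\,e_p(w)^2\le c\,\{\lambda^4+(n\lambda^{1+2p\gamma})^{-1}\}\le c\,\delta_n^2 .$$

**Proof of Lemma A.1.** By (2.1), $(a_p*\hat f_X)(w)$ is the average of the $k_p(w-W_j)$, where $k_p=a_p*k$. Since $\int e^{itz}a_p(z)\,dz=\{-ih_Z'(t)\}^p\phi_Z(t)$, Fubini's theorem gives

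$$k_p(x)=\frac1{2\pi}\int e^{-itx}\{-ih_Z'(t)\}^pG(\lambda t)\,dt .$$

In particular $k_0(x)=\lambda^{-1}K(x/\lambda)$, which is the first assertion.

It follows that $E\hat f_X=k*f_Z*f_X=k_0*f_X$. By Taylor's theorem this differs from $f_X$ by at most $\frac12\lambda^2\|f_X''\|_\infty\int x^2K(x)\,dx$. As $a_p$ is integrable, $|Ee_p(w)|\le c\lambda^2$.

For the variance, $f_W\le\|f_X\|_\infty$ and $|G|\le1$, so Plancherel's identity yields

$$Var\,e_p(w)\le\frac{\|f_X\|_\infty}{n}\int k_p(x)^2\,dx\le\frac{\|f_X\|_\infty}{2\pi n}\int_{-1/\lambda}^{1/\lambda}|h_Z'(t)|^{2p}\,dt. \tag{A.2}$$

By continuity and ii), $|h_Z'|\le c\lambda^{-\gamma}$ on the range of integration. ••

**Proof of Theorem 1.** Take $\eta=0$ in (A.1). The numerator is $O_P(\delta_n)$ by Lemma A.1, so it suffices that $1/\hat f_W(w)=O_P(1)$. If $n\lambda\to\infty$, the lemma with $p=0$ gives $\hat f_W(w)\to f_W(w)>0$ in probability. This settles, in particular, every case in which $\delta_n\to0$.

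By passing to subsequences, the only case left is $n\lambda\to\nu\in(0,\infty)$. Since $G$ has compact support, $K$ is analytic and hence positive almost everywhere. The measure $|B|$ of $B=\{K>\epsilon\}$ is thus finite and tends to infinity as $\epsilon\downarrow0$. Because $f_W$ is bounded and continuous,

$$P\{n\lambda\hat f_W(w)\le\epsilon\}\le\Big\{1-\lambda\int_Bf_W(w-\lambda x)\,dx\Big\}^n\to\exp\{-\nu f_W(w)|B|\}.$$

The limit is arbitrarily small for small $\epsilon$, as required. ••

**Lemma A.2.** Let $E(X^2)<\infty$, and for each $n$ let $u$ be a vector of weights depending only on $W_1,\ldots,W_n$. Then $C(u)/S_u=O_{P_n}(1)$, with $0/0$ read as $0$. Also $1/S_Y=O_{P_n}(1)$.

**Proof of Lemma A.2.** Let $\mu_j(s)$ be the $j$th moment of (1.1) at $\zeta=g(\alpha+s)$. Moments in an exponential family are smooth in the interior of the natural parameter space, so each $\mu_j$ is differentiable at $0$. Choose $\epsilon>0$ and $L$ such that

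$$|\mu_1(s)-\mu_1(0)|\le L|s|,\qquad \mu_2(s)\le L,\qquad\mu_4(s)\le L\qquad\text{for }|s|\le\epsilon .$$

Put $s_i=n^{-1/2}\beta X_i$. Since $E(X^2)<\infty$, we have $nP(|s_1|>t)\to0$ for every $t>0$. Hence $\max|s_i|\to0$ in probability, and the event $A=\{\max|s_i|\le\epsilon\}$ has probability tending to one.

Given $\mathcal F=\sigma\{(X_i,W_i):i\le n\}$, the weights are fixed and the $Y_i$ are independent with moments $\mu_j(s_i)$. Write $C(u)=n^{-1/2}\sum(u_i-\bar u)\{Y_i-\mu_1(0)\}$. On $A$ its conditional variance is at most $LS_u^2$, and the Cauchy-Schwarz inequality bounds its squared conditional mean by $L^2S_u^2\sum s_i^2$. Thus

$$E\{C(u)^2\mid\mathcal F\}\le S_u^2\Big(L+L^2\sum s_i^2\Big)\quad\text{on }A. \tag{A.3}$$

Consequently $E[1_A\{C(u)/S_u\}^2]\le L+L^2\beta^2E(X^2)$, which proves the first claim.

For $j=1,2$, the average $n^{-1}\sum Y_i^j$ has conditional variance at most $L/n$ on $A$. Its conditional mean $n^{-1}\sum\mu_j(s_i)$ tends to $\mu_j(0)$ in probability. So $S_Y^2$ tends in $P_n$-probability to $\mu_2(0)-\mu_1(0)^2=\tau b''(g(\alpha))>0$. ••

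**Proof of Theorem 2.** Let $\Delta=\hat{\mathbf m}-\mathbf m$. Its entries are identically distributed and depend only on the $W_i$, whose law is the same under every slope. Apply (A.1) at $w=W_1$, with $e_p$ and $\hat f_W$ computed from $W_2,\ldots,W_n$. Since $\hat f_W\ge0$,

$$|\Delta_1|\le\frac{|r(W_1)e_0(W_1)-e_1(W_1)|}{\eta_n}+|m(W_1)|\,\frac{\eta_n}{\hat f_W(W_1)+\eta_n}. \tag{A.4}$$

By Jensen's inequality, $Er(W_1)^2\le E(Z^2)$ and $Em(W_1)^2\le E(X^2)$. Lemma A.1, applied given $W_1$ with sample size $n-1$, shows that the first term in (A.4) has mean square at most $c\,\delta_n^2/\eta_n^2\to0$. It also shows that $\hat f_W(W_1)$ converges in probability to $f_W(W_1)$, which is almost surely positive. The second term therefore tends to zero in probability. It is dominated by $|m(W_1)|$, so it tends to zero in mean square. Hence

$$ES_\Delta^2\le E\Delta_1^2\to0 .$$

Lemma A.2 and the triangle inequality now give the first two conclusions:

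$$C(\hat{\mathbf m})-C(\mathbf m)=C(\Delta)=S_\Delta\,O_{P_n}(1),\qquad |S_{\hat{\mathbf m}}-S_{\mathbf m}|\le S_\Delta .$$

Finally, $S_{\mathbf m}^2$ converges in probability to $Var\,m(W)$, which is positive because $Cov\{m(W),W\}=Cov(X,W)=Var(X)>0$. Using Lemma A.2 again,

$$T-T_E=\frac{C(\Delta)+(S_{\mathbf m}-S_{\hat{\mathbf m}})\,C(\mathbf m)/S_{\mathbf m}}{S_{\hat{\mathbf m}}S_Y}=o_{P_n}(1).\qquad\bullet\bullet$$

**Example (failure of the rate when $n\lambda\to0$).** This example is not used in the proofs. Let $X$ be standard normal and $Z$ standard Laplace, and let $K$ be any kernel allowed in Section 2. Take $\gamma=0$, $w>0$ and $n\lambda\to0$. Then

$$\hat m(w)=w-\frac{q+e_1(w)}{\hat f_W(w)},\qquad q=\int_0^\infty zf_Z(z)\{f_X(w-z)-f_X(w+z)\}\,dz>0 .$$

Here $h_Z'$ is square integrable, so (A.2) and the bias bound give $e_1(w)=o_P(1)$. By subadditivity of the square root,

$$E\,\hat f_W(w)^{1/2}\le(n\lambda)^{1/2}\|f_X\|_\infty\int K(x)^{1/2}\,dx .$$

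The integral is finite by the Cauchy-Schwarz inequality, since $\int(1+x^2)K(x)\,dx<\infty$. Thus $\hat f_W(w)=O_P(n\lambda)$, and $n\lambda\{\hat m(w)-m(w)\}^2\to\infty$ in probability. Since $n\lambda\delta_n^2\to1$, the squared error is not $O_P(\delta_n^2)$. ••
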